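# Randomized Step Sizes for Online Composite Optimization: The Price of Not Knowing the Path Variation

Claude

*Autonomous unpublished manuscript*

**Abstract—** For convex Lipschitz composite losses on a bounded set, the online proximal gradient (OPG) algorithm attains the optimal dynamic regret $\mathcal O(\sqrt{T^{1-\beta}D_\beta(T)+T})$ when its step size is tuned to the path variation $D_\beta(T)$. Hou, Li and Shi asked whether this tuning can be removed. This paper determines how far it can be, for loss sequences fixed in advance and step-size rules that may use the revealed loss functions and random bits. In expectation, a randomized rule loses only a constant factor. At confidence $1-\delta$, with $\delta$ small and $T$ large, the best possible factor is of exact order
$$\min\Big\{\sqrt{\tfrac{\log(1/\delta)}{\log\log(1/\delta)}},\ T^{1/6}\Big\}$$
on the worst feasible sets, which include a fixed convex body in $\mathbb R^5$. For strongly convex losses and $\beta<1/2$, the same construction gives the optimal expected regret $\mathcal O(\log T+T^{(1-2\beta)/3}D_\beta(T)^{2/3})$, again without knowing $D_\beta(T)$. The rules know $T$ and $\beta$, and they solve convex programs over the past losses.

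## I. Introduction

Many problems in learning and signal processing minimize a data-fitting term plus a nonsmooth regularizer. Proximal methods suit this structure because they linearize the first term and keep the second intact [2].

This paper concerns the online version, in which both terms change from round to round. Against a fixed comparator, gradient methods have regret $\mathcal O(\sqrt T)$ for convex losses [3] and $\mathcal O(\log T)$ for strongly convex losses [4]. *Dynamic regret* [3] allows a moving comparator $\{u_t\}_{t=1}^T$. Its movement is measured here by the extended path variation of [5],
$$D_\beta(T):=\sum_{t=2}^T t^\beta\|u_t-u_{t-1}\|,\qquad 0\le\beta<1 .$$
Earlier results can be grouped by how they treat this quantity.

*1) Tuned step sizes:* Zhao, Qiu and Liu [5] proved the bound $\mathcal O(\sqrt{T^{1-\beta}D_\beta(T)+T})$ for OPG with a fixed regularizer, together with a matching lower bound. Hou, Li and Shi [1] extended the upper bound to time-varying regularizers and also studied strongly convex losses. All these step sizes depend on $D_\beta(T)$. Removing that dependence is posed as a problem in [1, Remark 5 and Section V].

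*2) Ensembles:* For $\beta=0$, Zhang, Lu and Zhou [6] avoid the tuning by averaging $\mathcal O(\log T)$ gradient methods. For strongly convex losses, ensembles attain the rate $T^{1/3}D_0(T)^{2/3}$ up to logarithmic factors [7], [8], and a dimension-free bound of this kind appears in [9]. Smaller ensembles are studied in [10]. These methods give up the OPG recursion, so they do not show what its step size can achieve.

*3) Limits of adaptation:* Jacobsen and Cutkosky [11] proved dynamic regret lower bounds for a class of unconstrained methods that includes the usual follow-the-regularized-leader designs. Carmon and Hinder [12] studied the price of unknown parameters in stochastic convex optimization. Neither result covers arbitrary step-size rules for OPG.

**Table I. Dynamic regret bounds, with $\Phi:=\sqrt{T^{1-\beta}D_\beta(T)+T}$**

| Reference | Algorithm | $f_t$ | Uses $D_\beta(T)$ | Dynamic regret |
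|---|---|---|---|---|
| [1], [5] | OPG | convex | yes | $\mathcal O(\Phi)$ |
| [6] | ensemble | convex | no | $\mathcal O(\Phi)$ for $\beta=0$ |
| [9] | ensemble | strongly convex | no | $\mathcal O(\log T+T^{1/3}D_0^{2/3}\log^{4/3}T)$ |
| Theorem 1 | OPG, any rule | convex | no | $\Omega(\sqrt N\,\Phi)$ with probability $\ge N^{-4N}$, $16\le N\le T^{1/3}$ |
| Theorem 2 | OPG, random steps | convex | no | $\mathcal O(\sqrt N\,\Phi)$ with probability $\ge1-N^{-N}$ |
| Theorem 2 | OPG, random steps | convex | no | $\mathcal O(\Phi)$ in expectation |
| Theorem 3 | OPG, random steps | strongly convex | no | $\mathcal O(\log T+T^{(1-2\beta)/3}D_\beta^{2/3})$ in expectation, $\beta<\frac12$ |

This paper makes three contributions, all for loss sequences fixed in advance:

(a) a lower bound, on two explicit feasible sets, for every step-size rule of OPG, however adaptive and randomized;

(b) a rule that matches this bound and attains the tuned rate in expectation, using the past loss functions but not $D_\beta(T)$;

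(c) an expected regret bound for strongly convex losses that needs no knowledge of $D_\beta(T)$ and has no logarithmic factor in its path term when $\beta<1/2$.

Section II formulates the problem and Section III states the results. Section IV gives the examples behind the lower bound, and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm. Write $z_+:=\max\{z,0\}$, $[t]:=\{1,\dots,t\}$ and $(s,t]:=\{s+1,\dots,t\}$. A subgradient of $f$ at $x$ is denoted by $\tilde\nabla f(x)$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $\beta$ and on the parameters $M,R,\mu$ below. Throughout, $T\ge2$.

## II. Problem Formulation

In round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^n$, and the loss $F_t=f_t+r_t$ is then revealed. Starting from a given $x_1\in\mathcal X$, OPG computes
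$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{r_t(x)+\langle\tilde\nabla f_t(x_t),x\rangle+\frac1{2\eta_t}\|x-x_t\|^2\Big\}.\tag{1}$$
Its dynamic regret against $u_1,\dots,u_T\in\mathcal X$ is
$$\mathbf{Reg}_T^d:=\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big).$$

A *step-size rule* chooses $\eta_t>0$ as a function of $f_1,r_1,\dots,f_t,r_t$ and, measurably, of a random seed. It may know $T$, $\beta$, $\mathcal X$ and the problem constants, and its memory and computation are unrestricted. It does not know the comparator. Examples include:

- prescribed schedules and doubling tricks;
- step sizes based on gradient norms, distances travelled or line searches;
- step sizes based on an estimate of $D_\beta(T)$ from the data, as suggested in [1, Remark 5].

Unless stated otherwise, the losses and the comparator are *fixed in advance*. They may depend on the rule but not on its seed.

The benchmark for convex losses is the tuned rate
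$$\Phi:=\sqrt{T^{1-\beta}D_\beta(T)+T}.$$
For a given $\mathcal X$, the *price* $\Lambda_T(\delta)$ is the infimum of the numbers $\Lambda$ for which some rule satisfies
$$\Pr\big(\mathbf{Reg}_T^d>\Lambda\Phi\big)\le\delta$$
for every comparator and every loss sequence obeying Assumptions 1 and 4 below.

## III. Main Results

The assumptions are essentially those of [1].

**Assumption 1.** Each $f_t$ and $r_t$ is finite and convex on a neighborhood of $\mathcal X$.

**Assumption 2.** Each $f_t$ is $\mu$-strongly convex on $\mathcal X$, with $\mu>0$.

**Assumption 3.** $\mathcal X$ is a compact convex set of diameter at most $R$.

**Assumption 4.** All subgradients of $F_t$ at points of $\mathcal X$ have norm at most $M$.

The proofs use one outside result.

**Lemma 1** ([1, Lemma 1]). *Under Assumptions 1–4, for every $u\in\mathcal X$ and $\eta_t>0$,*
$$2\big(F_t(x_t)-F_t(u)\big)\le\Big(\frac1{\eta_t}-\mu\Big)\|u-x_t\|^2-\frac1{\eta_t}\|u-x_{t+1}\|^2+\eta_tM^2 .$$
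*Without Assumption 2, the same holds with $\mu=0$.*

Taking $u=x_t$ shows that $\|x_{t+1}-x_t\|\le\eta_tM$.

The randomized rule switches among deterministic rules indexed by $\sigma>0$. Put $q=1$ in the convex case and $q=2$ in the strongly convex case, and define
$$\varepsilon_t(\sigma):=\min\{1,(\sigma t^{-\beta})^q\},\qquad B(\sigma):=\sum_{t=1}^T\varepsilon_t(\sigma).$$
The *$\sigma$-rule* can be started in any round, from the current iterate.

- For $q=1$, it uses $\eta_t=R\,\varepsilon_t(\sigma)/M$. Put $\kappa(\sigma):=1/\varepsilon_T(\sigma)$.
- For $q=2$, it starts with $b_t=0$ and $c_t=x_t$, and uses $\eta_t=1/(\mu a_t)$ with $a_t:=\min\{b_t+1,\,1/\varepsilon_t(\sigma)\}$. If $\sqrt{a_t}\,\|x_{t+1}-c_t\|\ge24M/\mu$, round $t$ is a *trigger* and $(b_{t+1},c_{t+1})=(a_t/4,\,x_{t+1})$. Otherwise $(b_{t+1},c_{t+1})=(a_t,c_t)$. Put $\kappa(\sigma):=1+\log T$.

The second rule raises the step size when the iterate has moved far. It is related in spirit to the adaptive restarts of [18].

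For an interval $I=(s,s']$, let $D_\beta(I):=\sum_{t=s+2}^{s'}t^\beta\|u_t-u_{t-1}\|$.

**Lemma 2.** *Let Assumptions 1, 3 and 4 hold, and also Assumption 2 if $q=2$. There is a constant $C_0\ge MR$, depending only on $M$, $R$ and (if $q=2$) $\mu$, such that the $\sigma$-rule, started from any point at the beginning of any interval $I\subset[T]$, satisfies*
$$\sum_{t\in I}\big(F_t(x_t)-F_t(u_t)\big)\le C_0\Big(\kappa(\sigma)+\sum_{t\in I}\varepsilon_t(\sigma)+\frac{D_\beta(I)}{\sigma}\Big)$$
*for every comparator.*

*Proof:* See Appendix A.

The function $B$ increases continuously from $0$ to $T$ on $(0,T^\beta]$. Fix $\sigma_0$ in this range with $B(\sigma_0)\ge\kappa:=\kappa(\sigma_0)$, and note that $\kappa\ge1$. Define the *levels* $\sigma_0<\dots<\sigma_J\le T^\beta$ by
$$B_j:=B(\sigma_j)=2^jB(\sigma_0),\qquad J:=\lfloor\log_2(T/B_0)\rfloor .$$
Let $\hat F_t:=(F_t-\min_{\mathcal X}F_t)/C_0$, which takes values in $[0,1]$. The penalized offline optimum of level $j$ on an interval $I$ is
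$$V_j(I):=\min_{\{u_t\}\subset\mathcal X}\Big\{\sum_{t\in I}\hat F_t(u_t)+\frac{D_\beta(I)}{\sigma_j}\Big\},\qquad V_j(\emptyset):=0 .$$

A *schedule* cuts $[T]$ into intervals, called *runs*, and gives each run $I$ a level $j(I)$. It is executed by starting the $\sigma_{j(I)}$-rule afresh at the beginning of each run. The iterate is never reset. The *value* of the schedule at time $t$ is
$$A(t):=\sum_{\text{runs }I}V_{j(I)}(I\cap[t]).$$

---

**Algorithm 1: Randomized step-size rule for OPG**

**Input:** $q$, $\sigma_0$ and $\rho\ge2$. Put $\lambda:=36\rho^5\kappa$.

Let $\mathcal S_0$ consist of one run of level $0$. For $j=1,\dots,J$, obtain $\mathcal S_j$ from $\mathcal S_{j-1}$ as follows, where $A_{j-1}$ is the value of $\mathcal S_{j-1}$.

1. Split $[T]$ into consecutive *blocks*. Close a block as soon as its sum of $\varepsilon_t(\sigma_j)$ reaches $\kappa$, or at round $T$. Put $G(t):=A_{j-1}(t)-V_j([t])$ and $Q_1:=j\lambda$.
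2. At the start of the $i$-th block $(s,s']$, use fresh randomness to draw $\theta_i\in(0,Q_i]$ with density proportional to $e^{\theta/\lambda}$.
3. If $G(t)-G(s)\ge\theta_i$ for some $t$ in the block, let $t_1$ be the first such round. Let $t_2$ be the first round of the block with $G(t)-G(s)\ge\theta_i+7\kappa$, or $t_2=s'$ if there is none. Add cuts after $t_1$, $t_2$ and $s'$, and give level $j$ to all runs in $(t_1,s']$.
4. Put $h_i:=\max_{s\le t\le s'}(G(t)-G(s))$ and $Q_{i+1}:=(Q_i-h_i)_++\lambda$, and pass to the next block.

**Output:** the step sizes obtained by executing $\mathcal S_J$.

---

By induction on $j$, the restriction of $\mathcal S_j$ to $[t+1]$ depends only on the seed and on $F_1,\dots,F_t$. All the schedules can therefore be built online, and Algorithm 1 is a step-size rule.

The exponential threshold comes from randomized ski rental [14], and random switching among online algorithms is studied in [15]. Combining two strategies at almost no loss to one of them, level by level, follows [16], [17]. The additional work here is to compete with offline optima that are only superadditive, and to obtain a tail bound that decays faster than any fixed exponential as $\rho$ grows.

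**Lemma 3.** *Under the assumptions of Lemma 2, for each fixed loss sequence there is a random variable $Z$ with $\mathbb E\rho^Z\le2$ such that Algorithm 1 satisfies, for all comparators and all $\sigma\ge\sigma_0$,*
$$\frac{\mathbf{Reg}_T^d}{C_0}\le\min\Big\{2B_0+\frac{D_\beta(T)}{\sigma_0},\ 432\rho^5B(\sigma)+\frac{D_\beta(T)}{\sigma}\Big\}+\kappa Z_+ .\tag{2}$$

*Proof:* See Appendix B.

### A. Dynamic Regret Bounds for Convex $f_t$

Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. The lower bound holds on each of the sets
$$\mathcal X_1:=\{(y,w)\in\mathbb R^2\times\mathbb R^3:\ \|y\|\le1,\ |w_a|\le1+\langle v_a,y\rangle\text{ for }a=1,2,3\},$$
$$\mathcal X_2:=\{y\in\mathbb R^n:\ \|y\|\le1\}\quad\text{with }n>T .$$
Both satisfy Assumption 3 with $R=5$.

**Theorem 1.** *Let $\mathcal X$ be $\mathcal X_1$ or $\mathcal X_2$, let $T\ge10^6$, and let $N$ be an integer with $16\le N\le T^{1/3}$. For every $x_1$ and every step-size rule, there are a fixed comparator and a fixed loss sequence, satisfying Assumptions 1 and 4 with $M=2$ and linear $f_t$, such that*
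$$\Pr\Big(\mathbf{Reg}_T^d\ge\frac{\sqrt N}{2000}\,\Phi\Big)\ge N^{-4N}.$$

*Proof:* See Appendix E.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and let $N\in[1,T]$ be real. Run Algorithm 1 with $q=1$, $\sigma_0=T^\beta\sqrt{N/T}$ and $\rho=2N^{1/5}$. For each fixed loss sequence, with probability at least $1-N^{-N}$,*
$$\mathbf{Reg}_T^d=\mathcal O\big(\sqrt N\,\Phi\big)\quad\text{for all comparators simultaneously.}$$
*With $N=1$, every fixed comparator satisfies*
$$\mathbb E\,\mathbf{Reg}_T^d=\mathcal O\Big(\sqrt{T^{1-\beta}D_\beta(T)+T}\Big).$$

*Proof:* See Appendix C.

**Corollary 1.** *Let $\mathcal X$ be $\mathcal X_1$ or $\mathcal X_2$, with $M=2$ and $T\ge10^6$. There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
$$\Lambda_T(\delta)=\Theta\Big(\min\Big\{\sqrt{\tfrac{\log(1/\delta)}{\log\log(1/\delta)}},\ T^{1/6}\Big\}\Big),$$
*and $\Lambda_T(0)=\Theta(T^{1/6})$. The upper bounds hold on every set satisfying Assumption 3.*

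*Proof:* See Appendix E.

*Remark 1:* The expected bound in Theorem 2 has the order of [1, Theorem 1], which no online algorithm can improve [5], [6]. Thus knowledge of $D_\beta(T)$ can be traded for randomness. Theorem 1 shows that the trade has an unavoidable cost in the tail. For example, at $\delta=1/T$ the price is $\Theta(\sqrt{\log T/\log\log T})$. This cost is caused by the recursion (1), since the deterministic ensemble of [6] pays only a constant when $\beta=0$.

*Remark 2:* Theorem 2 needs the losses to be fixed in advance. If the adversary sees $x_t$ before choosing $F_t$, every rule has regret $\Omega(T^{1/6}\Phi)$ against some comparator with probability one, on either set. This is shown at the end of Appendix E.

### B. Dynamic Regret Bound for Strongly Convex $f_t$

**Theorem 3.** *Let Assumptions 1–4 hold. Run Algorithm 1 with $q=2$, $\rho=2$ and $B(\sigma_0)=1+\log T$. For each fixed loss sequence and comparator,*
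$$\mathbb E\,\mathbf{Reg}_T^d=\begin{cases}\mathcal O\big(\log T+T^{(1-2\beta)/3}D_\beta(T)^{2/3}\big),&\beta<1/2,\\ \mathcal O\big(\log T+(\log T)^{1/3}D_\beta(T)^{2/3}\big),&\beta=1/2,\\ \mathcal O\big(\log T+D_\beta(T)^{1/(1+\beta)}\big),&\beta>1/2.\end{cases}$$
*With probability at least $1-\delta$, the same bounds hold for $\mathbf{Reg}_T^d$, for all comparators simultaneously, after adding $\mathcal O(\log T\,\log(2/\delta))$.*

*Proof:* See Appendix C.

*Remark 3:* The rate $T^{1/3}D_0(T)^{2/3}$ cannot be improved by any online algorithm [7, Proposition 11], and neither can the term $\log T$ [13]. Since $D_\beta(T)\le T^\beta D_0(T)$, the expected bound of Theorem 3 has optimal order for $\beta<1/2$. Its dependence on $\delta$ is not claimed to be optimal.

*Remark 4:* The bound $\mathcal O(\log T\,(1+T^{-\beta}D_\beta(T)))$ stated in [1, Theorem 2] looks smaller than this lower bound. Its hidden constant is proportional to $1/\delta'$, where $\delta'$ denotes the auxiliary parameter called $\delta$ there. The hypothesis $\gamma\delta'<1$ of that theorem forces $\mu/\delta'>1+2T^{1-\beta}D_\beta(T)/R$. The constant is therefore not uniform in $T$ and $D_\beta(T)$.

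## IV. Examples of Hard Losses

Theorem 1 is built from two types of losses. On $\mathcal X_2$ the variable $w$ is absent, so $x=y$ and $\|w\|_1$ is read as $0$. Every loss below satisfies $F_t(0)=0$.

### A. Rotating Losses

For unit vectors $g_t$, let
$$f_t(x)=\langle g_t,y\rangle,\qquad r_t(x)=\|w\|_1 .\tag{3}$$
The comparator $(-g_t,0)$ has loss $-1$ in each round.

Choosing gradients orthogonal to the iterate is a classical device [13], but a sequence fixed in advance cannot see the iterate. Instead, $g_t$ is kept almost orthogonal to the mean of those trajectories that have not yet reached $\|y\|=1$. This requires little rotation. With polynomial probability, the learner then either misses the comparator's gain or reaches the boundary having gained almost nothing.

**Lemma 4.** *Let $N\ge16$ and $\ell\ge1$ be integers. Fix a rule, the losses of some initial rounds, and an event $\mathcal E$ of positive probability. Number the next $N\ell$ rounds $1,\dots,N\ell$. There are a nonrandom $t^*\in\{0,\dots,N\ell\}$, nonrandom unit vectors $g_1,\dots,g_{t^*}$, and an event $\mathcal E'\subset\mathcal E$ with $\Pr(\mathcal E'\mid\mathcal E)\ge N^{-4}$, such that under the losses (3)*
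$$\sum_{t=2}^{t^*}\|g_t-g_{t-1}\|\le4\sqrt2\,N,\qquad\sum_{t=1}^{t^*}F_t(x_t)\ge-3\ell\ \text{ on }\mathcal E',$$
*and one of the following holds:*

*(i) $t^*=N\ell$;*

*(ii) on $\mathcal E'$ one has $\|y_{t^*+1}\|=1$ and, in the case of $\mathcal X_1$, $\langle v_a,y_{t^*+1}\rangle\ge1/2$ for a nonrandom index $a$.*

*Proof:* See Appendix D.

### B. Penalizing Losses

The second type makes it expensive to come back from the boundary. Let $\alpha:=1/(80\ell)$ and $L:=1/(2\alpha^2)=3200\ell^2$, and number the rounds $1,\dots,L$. On $\mathcal X_1$, use
$$f_t(x)=(-1)^tw_a,\qquad r_t(x)=\alpha|\langle v_a,y\rangle| .\tag{4}$$
On $\mathcal X_2$, use
$$f_t(x)=\langle g_t,y\rangle,\qquad r_t(x)=\alpha\|y\| ,\tag{5}$$
where $g_t$ is a unit vector orthogonal to the initial point of OPG and to the gradients of all earlier linear terms. Such a vector exists because $n>T$.

**Lemma 5.** *Suppose that the first iterate of these rounds is as in Lemma 4(ii), and that all earlier losses have the forms (3)–(5). Then $\sum_{t=1}^LF_t(x_t)\ge8\ell$ for all step sizes.*

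*Proof:* See Appendix D.

## V. Conclusion

For convex losses fixed in advance, this paper determined the worst-case cost of choosing the step size of OPG without knowing $D_\beta(T)$. The cost is a constant factor in expectation. At confidence $1-\delta$ it grows like $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$, until it reaches $T^{1/6}$. For strongly convex losses and $\beta<1/2$, the optimal rate was attained in expectation.

Two questions remain open. One is the exact dependence on $\delta$ in the strongly convex case. The other is whether a rule that sees only the subgradients at its own iterates can match Algorithm 1, which uses the past losses in full.

## Appendix A: Proof of Lemma 2

Write $\varepsilon_t=\varepsilon_t(\sigma)$, and let $\Pi:=\sum\varepsilon_t^{-1/q}\|u_t-u_{t-1}\|$, summed over all rounds of $I$ except the first. Since $\varepsilon_t^{-1/q}=\max\{1,t^\beta/\sigma\}\le t^\beta/\sigma+\varepsilon_t$,
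$$\Pi\le\frac{D_\beta(I)}\sigma+R\sum_{t\in I}\varepsilon_t .\tag{6}$$

**The case $q=1$.** The step sizes are nonincreasing, and $\|u_t-x_t\|^2\le\|u_{t-1}-x_t\|^2+2R\|u_t-u_{t-1}\|$. Summing Lemma 1 with $\mu=0$ bounds the regret on $I$ by
$$\frac{MR}{2\varepsilon_T}+M\Pi+\frac{MR}2\sum_{t\in I}\varepsilon_t .$$
The claim follows from (6).

**The case $q=2$.** Rescale $x$ by $\mu/M$ and the losses by $\mu/M^2$, so that $\mu=M=1$ and $\eta_t=1/a_t$. Since $1/\varepsilon_t$ is nondecreasing,
$$b_t\le a_t\le b_t+1,\qquad1\le a_t\le\min\{T,1/\varepsilon_t\}.$$
Moreover,
$$\sqrt{b_t}\,\|x_t-c_t\|\le24,\qquad\sqrt{a_t}\,\|x_{t+1}-c_t\|\le48 .\tag{7}$$
The first inequality holds by construction. For the second, either $c_t=x_t$, or $b_t=a_{t-1}\ge1$ and so $a_t\le2b_t$. As $\|x_{t+1}-x_t\|\le1/a_t$, the left side is at most $24\sqrt2+1$.

*Step 1: a potential.* For $z\ge0$, define
$$H_K(z):=z^2-(z-K)_+^2=\max_{0\le s\le K}(2zs-s^2),$$
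$$\Psi(a,c,x;u):=a\|u-x\|^2-\big(\sqrt a\,\|u-c\|-144\big)_+^2 .$$
Expanding the first square gives
$$\Psi(a,c,x;u)=H_{144}(\sqrt a\,\|u-c\|)-2a\langle u-c,x-c\rangle+a\|x-c\|^2 .$$
By (7), $\Psi(b_t,c_t,x_t;\cdot)$ is therefore $336\sqrt{b_t}$-Lipschitz. By the triangle inequality,
$$\Psi(a,c,x;u)\ge H_{96}(\sqrt a\,\|u-x\|)\ge0\quad\text{whenever }\sqrt a\,\|x-c\|\le48 .\tag{8}$$
Lemma 1 and $a_t-1\le b_t\le a_t$ yield
$$2\big(F_t(x_t)-F_t(u_t)\big)\le\Psi(b_t,c_t,x_t;u_t)-\Psi(a_t,c_t,x_{t+1};u_t)+\frac1{a_t}.\tag{9}$$

*Step 2: the effect of a trigger.* Let $\tau_1<\dots<\tau_k$ be the triggers in $I$, and put $\omega_i:=\sqrt{a_{\tau_i}}\,\|u_{\tau_i}-x_{\tau_i+1}\|$. Just before the $i$-th trigger update, the potential at $u_{\tau_i}$ is at least $H_{96}(\omega_i)$ by (8). Just after it, the potential equals
$$H_{144}(\omega_i/2)=\max_{0\le s\le96}\big(\tfrac32\omega_is-\tfrac94s^2\big)\le\tfrac34H_{96}(\omega_i).$$
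It thus drops by at least $\frac14H_{96}(\omega_i)\ge\omega_i-1$. The initial potential is zero and the final one is nonnegative, so summing (9) gives
$$2\sum_{t\in I}\big(F_t(x_t)-F_t(u_t)\big)\le336\,\Pi+k-\sum_i\omega_i+\sum_{t\in I}\frac1{a_t}.\tag{10}$$

In each round, either $1/a_t=\varepsilon_t$, or $a_t=b_t+1$ and $1/a_t\le2\log\frac{1+a_t}{1+b_t}$. These logarithms are nonnegative, and they telescope up to an error of at most $\log4$ per trigger. Hence
$$\sum_{t\in I}\frac1{a_t}\le\sum_{t\in I}\varepsilon_t+2(1+\log T)+3k .\tag{11}$$

*Step 3: counting triggers.* Call $i\ge2$ *short* if $a_{\tau_i}\le4a_{\tau_{i-1}}$, and let $k'$ be the number of short indices. Always $a_{\tau_i}\ge a_{\tau_{i-1}}/4$ and $1\le a_{\tau_i}\le T$. Therefore $k\le1+\log T+2k'$.

For a short index $i$, the trigger condition gives
$$24\le\sqrt{a_{\tau_i}}\,\|x_{\tau_i+1}-x_{\tau_{i-1}+1}\|\le\omega_i+2\omega_{i-1}+2\sqrt{a_{\tau_{i-1}}}\,\|u_{\tau_i}-u_{\tau_{i-1}}\| .$$
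Since $a_{\tau_{i-1}}\le1/\varepsilon_t$ for $t\ge\tau_{i-1}$, summing gives $24k'\le3\sum_i\omega_i+2\Pi$. Thus
$$4k\le4(1+\log T)+\sum_i\omega_i+\Pi .$$
Together with (10) and (11), this bounds twice the regret on $I$ by $6(1+\log T)+\sum_{t\in I}\varepsilon_t+337\,\Pi$. Applying (6) and undoing the scaling completes the proof. ∎

## Appendix B: Proof of Lemma 3

Three properties of $V_j$ follow from its definition.

- **(V1)** $V_j(I)+V_j(I')\le V_j(I\cup I')$ for adjacent disjoint intervals.
- **(V2)** $V_j(I)\le V_i(I)$ for $i\le j$.
- **(V3)** Appending a round to $I$ increases $V_j(I)$ by an amount in $[0,1]$.

By (V3), $G$ increases by at most $1$ per round. Define
$$\operatorname{cost}(\mathcal S):=A(T)+\sum_{\text{runs }I}\Big(\kappa+\sum_{t\in I}\varepsilon_t(\sigma_{j(I)})\Big).$$
Since $\kappa(\sigma_j)\le\kappa$, applying Lemma 2 to each run gives
$$\sum_{t=1}^T\hat F_t(x_t)\le\operatorname{cost}(\mathcal S_J).\tag{12}$$

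*Step 1: comparing values.* Fix $j\ge1$, and let $s_1\le s_2$ be cut points of $\mathcal S_j$, counting $0$ and $T$ as cut points. Consider a run $I$ of $\mathcal S_{j-1}$ with level $i$. The runs of $\mathcal S_j$ inside $I\cap(s_1,s_2]$ have level at least $i$. By (V1) and (V2), their total value is at most $V_i(I\cap[s_2])-V_i(I\cap[s_1])$. Hence
$$A_j(s_2)-A_j(s_1)\le A_{j-1}(s_2)-A_{j-1}(s_1).\tag{13}$$
If all runs in $(s_1,s_2]$ have level $j$, then (V1) bounds the left side by $V_j([s_2])-V_j([s_1])$. Equivalently,
$$A_j(s_2)-A_j(s_1)\le A_{j-1}(s_2)-A_{j-1}(s_1)-\big(G(s_2)-G(s_1)\big).\tag{14}$$

*Step 2: $\mathcal S_j$ competes with level $j$ for every seed.* The number of blocks is $n_j\le B_j/\kappa+1\le2B_j/\kappa$. Call block $i$ *active* if $\theta_i\le h_i$. Apply (14) to $(t_1,s']$ in each active block, and (13) to the remaining intervals. This gives
$$A_j(T)-V_j([T])\le\sum_{\text{inactive}}\big(G(s')-G(s)\big)+\sum_{\text{active}}\big(G(t_1)-G(s)\big).$$
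An inactive block contributes at most $h_i$, and $h_i<Q_i$. An active block contributes at most $\theta_i+1$. Each block thus contributes at most
$$\min\{h_i,Q_i\}+1=Q_i-Q_{i+1}+\lambda+1 .$$
Since $j\le B_j/\kappa$, it follows that
$$A_j(T)-V_j([T])\le j\lambda+n_j(\lambda+1)\le5\lambda B_j/\kappa .$$
The schedule $\mathcal S_j$ has at most $1+3(n_1+\dots+n_j)\le13B_j/\kappa$ runs, all of level at most $j$. Therefore
$$\operatorname{cost}(\mathcal S_j)\le U_j:=V_j([T])+216\rho^5B_j\qquad(j\ge1).$$
Also $\operatorname{cost}(\mathcal S_0)\le U_0:=V_0([T])+2B_0$.

*Step 3: $\mathcal S_j$ rarely loses to $\mathcal S_{j-1}$.* Call an active block a *success* if $\theta_i+7\kappa\le h_i$, and a *failure* otherwise. An active block adds at most three runs, and it adds at most $\kappa+1\le2\kappa$ to the sum of the $\varepsilon_t$. In a success, $G(t_2)-G(t_1)\ge7\kappa-1\ge6\kappa$. Using (14) on these intervals $(t_1,t_2]$ and (13) elsewhere gives
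$$\operatorname{cost}(\mathcal S_j)\le\operatorname{cost}(\mathcal S_{j-1})+\kappa Z_j,\qquad Z_j:=5\,\#\{\text{failures}\}-\#\{\text{successes}\}.\tag{15}$$

Condition on the randomness of the levels below $j$. Because the losses are fixed, $G$, $h_i$ and $Q_i$ are then nonrandom, and the $\theta_i$ are independent. Let $\pi_i$ and $\nu_i$ be the probabilities that block $i$ is active and that it is a failure.

Put $p_i:=e^{-Q_i/\lambda}\le1/e$, so that $e^{(\min\{h_i,Q_i\}-Q_i)/\lambda}=e\,p_{i+1}$. The density of $\theta_i$ is $e^{(\theta-Q_i)/\lambda}/(\lambda(1-p_i))$, which is increasing in $\theta$. Hence
$$\pi_i=\frac{e\,p_{i+1}-p_i}{1-p_i}\ge e\,p_{i+1}-p_i,\qquad\nu_i\le\frac{7\kappa}\lambda\cdot\frac{e\,p_{i+1}}{1-1/e}.$$
The first relation gives $(e-1)\sum_ip_{i+1}\le\sum_i\pi_i+e^{-j}$. Since $7e^2/(e-1)^2<18$, the second then gives
$$\rho^5\sum_i\nu_i\le\frac12\Big(\sum_i\pi_i+e^{-j}\Big).$$
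As $\rho\ge2$, the conditional expectation of $\rho^{Z_j}$ is
$$\prod_i\Big(1+\nu_i(\rho^5-\rho^{-1})-\pi_i(1-\rho^{-1})\Big)\le\exp\Big(\rho^5\sum_i\nu_i-\frac12\sum_i\pi_i\Big)\le\exp\Big(\frac{e^{-j}}2\Big).\tag{16}$$

*Step 4: conclusion.* Let $j^*$ minimize $U_j$ over $0\le j\le J$. This index is nonrandom. Put $Z:=\sum_{j>j^*}Z_j$. Iterating (16) gives $\mathbb E\rho^Z\le\exp(1/(2e-2))\le2$.

By (12), (15) and Step 2, $\sum_t\hat F_t(x_t)\le\min_jU_j+\kappa Z$. Every comparator satisfies $V_j([T])\le\sum_t\hat F_t(u_t)+D_\beta(T)/\sigma_j$. Taking $j=0$ gives the first bound in (2), and also the second when $\sigma=\sigma_0$. If $\sigma_{j-1}<\sigma\le\sigma_j$, the second bound follows from $B_j\le2B(\sigma)$. If $\sigma>\sigma_J$, it follows from $B(\sigma)>T/2$ and $\mathbf{Reg}_T^d\le C_0T$. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Put $\bar D:=T^{-\beta}D_\beta(T)$, so that $\Phi=\sqrt{T(1+\bar D)}$. For $\sigma=\zeta T^\beta$,
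$$B(\sigma)\le\frac{\zeta T}{1-\beta},\qquad\frac{D_\beta(T)}\sigma=\frac{\bar D}\zeta .\tag{17}$$
Here $\kappa=\sqrt{T/N}$ and $B_0\ge\sqrt{NT}\ge\kappa$, so Lemma 3 applies, with $\rho^5=32N$.

If $\bar D\le N^2$, the first term of the minimum in (2) is $\mathcal O(\sqrt{NT}+\bar D\sqrt{T/N})=\mathcal O(\sqrt N\,\Phi)$. If $\bar D>N^2$, take $\zeta=\sqrt{\bar D/(NT)}\ge\sqrt{N/T}$. The second term is then $\mathcal O(\sqrt{NT\bar D})=\mathcal O(\sqrt N\,\Phi)$.

Markov's inequality gives $\Pr(Z>5N)\le2\rho^{-5N}\le N^{-N}$. Outside this event, $\kappa Z_+\le5\sqrt{NT}$. For $N=1$, use instead $\mathbb EZ_+\le\mathbb E2^Z\le2$. ∎

*Proof of Theorem 3:* Use the first term of the minimum in (2) when $\sigma<\sigma_0$, and the second otherwise. For every $\sigma>0$ this gives
$$\mathbf{Reg}_T^d=\mathcal O\big((1+Z_+)\log T+B(\sigma)+D_\beta(T)/\sigma\big).$$
For $\beta\le1/2$, use $B(\sigma)\le\sigma^2\sum_{t\le T}t^{-2\beta}$. For $\beta>1/2$, use
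$$B(\sigma)\le\int_0^\infty\min\{1,\sigma^2t^{-2\beta}\}\,dt=\frac{2\beta}{2\beta-1}\,\sigma^{1/\beta}.$$
Taking the infimum over $\sigma$ gives the three rates. Finally, $\mathbb EZ_+\le2$ and $\Pr(Z>\log_2(2/\delta))\le\delta$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* Under (3), $y_{t+1}$ is the projection of $y_t-\eta_tg_t$ onto the unit ball. This is immediate on $\mathcal X_2$. On $\mathcal X_1$, first drop the constraints on $w$ in (1). The minimizer then has this $y$-component, and each $|w_a|$ is replaced by $(|w_a|-\eta_t)_+$. Since $\|y_{t+1}-y_t\|\le\eta_t$, that point lies in $\mathcal X_1$, so it also solves (1). In both cases $F_t(x_t)\ge\langle g_t,y_t\rangle$.

All probabilities and expectations below are conditional on $\mathcal E$. Put $W:=N\ell$.

*Step 1: the directions.* Let $\tau$ be the first $t\le W+1$ with $\|y_t\|=1$, and let $\tau=\infty$ if there is none. Define
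$$m_t:=\mathbb E\big[y_t\mathbf 1\{t<\tau\}\big].$$
This nonrandom vector is determined by $g_1,\dots,g_{t-1}$, so the directions can be chosen recursively.

Take a unit vector $g_1\perp m_1$. For $2\le t\le W$, keep $g_t=g_{t-1}$ if $|\langle g_{t-1},m_t\rangle|\le1/N$. Otherwise call $t$ a *turn*, and let $g_t$ be a unit vector orthogonal to $m_t$ that is closest to $g_{t-1}$. At a turn, put
$$\psi_t:=\frac{|\langle g_{t-1},m_t\rangle|}{\|m_t\|}>\frac1N .$$
Then $\|g_t-g_{t-1}\|^2=2-2\sqrt{1-\psi_t^2}\le2\psi_t^2$.

*Step 2: the total rotation.* On $\{t+1<\tau\}$ the projection is inactive, so $y_{t+1}-y_t$ is a multiple of $g_t$. Also
$$m_{t+1}-m_t=\mathbb E\big[(y_{t+1}-y_t)\mathbf 1\{t+1<\tau\}\big]-\mathbb E\big[y_t\mathbf 1\{\tau=t+1\}\big].$$
The component of $m_{t+1}-m_t$ orthogonal to $g_t$ therefore has norm at most $\Pr(\tau=t+1)$.

Let $t$ be a turn, and let $t'$ be the previous turn, or $t'=1$ if there is none. The direction is constant from round $t'$ to round $t-1$, and it is orthogonal to $m_{t'}$. Hence
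$$\|m_{t'}\|-\Pr(t'<\tau\le t)\le\|m_t\|\sqrt{1-\psi_t^2}\le\|m_t\|-\frac{\psi_t}{2N},$$
where the last step uses $\|m_t\|\psi_t>1/N$. Summing over the turns gives $\sum\psi_t\le4N$. Thus there are at most $4N^2$ turns, and $\sum_t\|g_t-g_{t-1}\|\le4\sqrt2\,N$.

*Step 3: the loss before $\tau$.* Let $S:=\sum_{t=1}^W\langle g_t,y_t\rangle\mathbf 1\{t<\tau\}$. Then $\mathbb ES=\sum_t\langle g_t,m_t\rangle\ge-\ell$. Since $S+2\ell\le(N+2)\ell\,\mathbf 1\{S\ge-2\ell\}$,
$$\Pr(S\ge-2\ell)\ge\frac1{N+2}.$$

*Step 4: guessing when the boundary is reached.* Divide $[W]$ into *windows*, starting a new one at each of the rounds $1,\ell+1,2\ell+1,\dots$ and at each turn. There are at most $N+4N^2$ windows. Each has length at most $\ell$ and a constant direction. Define
$$\hat t:=\begin{cases}W,&\tau=\infty,\\0,&\tau=1,\\\text{the last round of the window containing }\tau-1,&\text{otherwise.}\end{cases}$$
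In all cases $\sum_{t\le\hat t}F_t(x_t)\ge S-\ell$.

If $\tau<\infty$, then $\|y_{\hat t+1}\|=1$. This is clear for $\tau=1$. Otherwise let $g$ be the direction of the window. From $\|y_{\tau-1}\|<1\le\|y_{\tau-1}-\eta_{\tau-1}g\|$ it follows that $\langle g,y_\tau\rangle<0$. Every further step with direction $g$ preserves the two properties $\|y\|=1$ and $\langle g,y\rangle<0$. On $\mathcal X_1$, some index $a$ then satisfies $\langle v_a,y_{\hat t+1}\rangle\ge1/2$; take the least one.

Split the event $\{S\ge-2\ell\}$ according to whether $\tau=\infty$ and, if not, according to $\hat t$ and $a$. There are at most $1+3(1+N+4N^2)\le13N^2$ parts. One part $\mathcal E'$ therefore has probability at least
$$\frac1{13N^2(N+2)}\ge N^{-4}.$$
Let $t^*$ be the value of $\hat t$ on $\mathcal E'$, and discard the losses after round $t^*$. For each seed, the iterates up to $x_{t^*+1}$ do not depend on the discarded losses. All the conclusions are therefore preserved. ∎

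*Proof of Lemma 5:* First consider $\mathcal X_1$. In round $t$, write $x=(y,w)$ and $x'=(y',w')$ for the current and next iterates. Put $s:=(-1)^t$, $\eta:=\eta_t$ and $d_t:=\langle v_a,y-y'\rangle$. The key inequality is
$$s(w_a-w_a')\ge(d_t)_+/\alpha .\tag{18}$$

Suppose $d_t\le0$. With the other coordinates of $x'$ fixed, $w_a'$ is the projection of $w_a-\eta s$ onto an interval that contains $w_a$. This gives (18).

Suppose $d_t>0$. For $\xi\in[0,d_t]$, let $z$ be $x$ with the coordinate $w_a$ replaced by $w_a'-s\xi$. Then $z\in\mathcal X_1$, because $|w_a'|+d_t\le1+\langle v_a,y\rangle$. The optimality condition for (1) gives
$$0\le\langle x'-x+\eta\nabla f_t,\,z-x'\rangle+\eta\big(r_t(z)-r_t(x')\big)\le-d_t^2+\xi\big(s(w_a-w_a')-\eta\big)+\eta\alpha d_t .$$
Taking $\xi=0$ yields $\eta\ge d_t/\alpha$. Taking $\xi=d_t$ then yields $s(w_a-w_a')\ge(1-\alpha)\eta+d_t\ge d_t/\alpha$. This proves (18).

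The left side of (18) equals $f_t(x_t)+f_{t+1}(x_{t+1})$ for $t<L$, and $|f_t|\le2$ on $\mathcal X_1$. Hence
$$\sum_{t=1}^LF_t(x_t)\ge\frac1{2\alpha}\sum_{t<L}(d_t)_++\alpha\sum_{t=1}^L|\langle v_a,y_t\rangle|-2 .$$
If $\langle v_a,y_t\rangle<1/4$ for some $t\le L$, the first term is at least $1/(8\alpha)$. Otherwise the second term is at least $\alpha L/4=1/(8\alpha)$. The total is at least $10\ell-2\ge8\ell$.

Now consider $\mathcal X_2$. Every iterate lies in the span of the initial point and the earlier gradients, so $\langle g_t,y_t\rangle=0$. By the Cauchy–Schwarz inequality,
$$\|y_{t+1}\|=\min\Big\{1,\sqrt{\|y_t\|^2+\eta_t^2}-\alpha\eta_t\Big\}\ge\sqrt{1-\alpha^2}\,\|y_t\| .$$
The norm thus stays above $1-\alpha^2L/2=3/4$, and the total loss is at least $3\alpha L/4=30\ell$. ∎

## Appendix E: Proofs of Theorem 1, Corollary 1 and Remark 2

*Proof of Theorem 1:* Let $\ell:=\lfloor\sqrt{T/N}/100\rfloor$. Since $T/N\ge10^4$, one has $\ell\ge1$ and $N\ell\ge\sqrt{NT}/200$.

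Build the losses in $N$ phases. In each phase, apply Lemma 4 to the event produced by the previous phase, starting from the sure event. In case (i), the phase ends after the rotating losses. In case (ii), append the $L$ penalizing losses. The phases take at most $N^2\ell+3200N\ell^2\le T$ rounds, because $N^3\le T$. All remaining losses are zero.

The resulting loss sequence and the types of its phases are nonrandom, and $M=2$ is valid. The final event has probability at least $N^{-4N}$. On that event, Lemmas 4 and 5 show that the learner's loss is at least $-3\ell$ in each phase of type (i), and at least $5\ell$ in each phase of type (ii).

Suppose that at least $N/2$ phases have type (ii). Take $u_t=0$ for all $t$. Then $\Phi=\sqrt T$, and on the final event
$$\mathbf{Reg}_T^d\ge N\ell\ge\frac{\sqrt N}{200}\,\Phi .$$

Otherwise at least $N/2$ phases have type (i). Take $u_t=(-g_t,0)$ in these phases and $u_t=0$ elsewhere. Then $D_0(T)\le N(4\sqrt2\,N+2)\le6N^2$. Since $D_\beta(T)\le T^\beta D_0(T)$, it follows that $\Phi\le\frac52N\sqrt T$. On the final event,
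$$\mathbf{Reg}_T^d\ge\frac{N^2\ell}2-3N\ell\ge\frac{N^2\ell}4\ge\frac{\sqrt N}{2000}\,\Phi .\qquad∎$$

*Proof of Corollary 1:* Define $N_\delta\ge1$ by $N_\delta^{N_\delta}=1/\delta$, and put $N_0:=\infty$. Take $\delta_0:=64^{-64}$. For $0<\delta\le\delta_0$, one has $N_\delta\ge64$ and $N_\delta=\Theta(\log(1/\delta)/\log\log(1/\delta))$.

For the lower bound, apply Theorem 1 with $N=\lfloor\min\{N_\delta/4,\,T^{1/3}\}\rfloor$. This choice satisfies $N\ge16$ and $N^{-4N}>\delta$.

For the upper bound, apply Theorem 2 with $N=N_\delta$ if $N_\delta\le T^{1/3}$. Otherwise use the deterministic $\sigma$-rule with $\sigma=T^{\beta-1/3}$. Lemma 2, (17) and the trivial bound $MRT$ give
$$\mathbf{Reg}_T^d=\mathcal O\big(T^{2/3}+\min\{T,\,T^{1/3}\bar D\}\big)=\mathcal O\big(T^{2/3}\sqrt{1+\bar D}\big)=\mathcal O(T^{1/6}\Phi).\qquad∎$$

*Proof of Remark 2:* Take $N=\lfloor T^{1/3}\rfloor$. An adversary who sees the iterates can use $m_t=y_t\mathbf 1\{t<\tau\}$ in the proof of Lemma 4, and can end the rotating losses as soon as $\|y_t\|=1$. Steps 1 and 2 of that proof then hold along every trajectory, and $S\ge-\ell$ always. No conditioning is needed, so the two cases in the proof of Theorem 1 cover every seed. ∎

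## References

[1] R. Hou, X. Li, and Y. Shi, "Dynamic regret for online composite optimization," arXiv:2303.12989, 2023.

[2] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. COLT*, 2010.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[5] Y. Zhao, S. Qiu, and J. Liu, "Proximal online gradient is optimum for dynamic regret," arXiv:1810.03594, 2018.

[6] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[7] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *Proc. COLT*, 2021.

[8] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

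[9] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[10] Z. Lu and E. Hazan, "On the computational efficiency of adaptive and dynamic regret minimization," arXiv:2207.00646, 2022.

[11] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," in *Proc. COLT*, 2022.

[12] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," in *Proc. COLT*, 2024.

[13] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[15] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

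[16] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," in *Proc. NIPS*, 2011.

[17] A. Daniely and Y. Mansour, "Competitive ratio vs regret minimization: Achieving the best of both worlds," in *Proc. ALT*, 2019.

[18] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," in *Proc. NeurIPS*, 2019.
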